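# Reactive Synthesis for DECLARE with Identifiers: A Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geatti, Montali and Rivkin solved reactive synthesis for DECLARE in exponential time. Their specifications have no data, so they cannot say that *each* paid order is shipped. We study the same finite-trace game when events carry identifiers from an infinite domain, chosen by both players. Constraints use the untimed templates of multi-perspective DECLARE with arbitrary equality conditions, or arbitrary regular templates applied separately to each key. Assuming that the chain templates are available with all equality conditions, we determine for every repertoire of templates whether realizability is decidable. First, we assign to each template a computable description of what it remembers and of the player who benefits. Second, we prove that realizability is decidable exactly when all unbounded memory consists of sets of single values and benefits the same player. Third, we show that the two resulting maximal decidable repertoires are both Ackermann-complete.

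## 1 Introduction

Reactive synthesis asks for a controller that meets a temporal specification whatever its environment does. For Linear Temporal Logic the problem is 2EXPTIME-complete, over infinite traces [16] and over finite ones [5]. This has motivated the search for restricted languages that are used in practice and are easier to synthesize from.

One such language is DECLARE, which describes a business process by a conjunction of constraints taken from a catalogue of templates. Geatti, Montali and Rivkin [11] defined its synthesis problem as a game with one DECLARE model as assumption and another as guarantee. They observed that every template can be evaluated from a few bits about the past, and derived an exponential-time algorithm.

That observation concerns activities without data. An actual process handles unboundedly many orders, items and customers, and its constraints correlate events through their identifiers. Multi-perspective DECLARE [3] expresses this by adding a correlation condition to each template. Parametric trace slicing [4] expresses it by applying a regular property to the events of each object. Data-aware constraints are used in conformance checking [3], monitoring [12] and planning [20]. For synthesis they raise a basic difficulty: the relevant past no longer fits in finitely many bits, or even in finitely many registers.

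General results on games over data are mostly negative. Synthesis is undecidable for specifications with identifiers [7], for universal register automata [8], for small fragments of first-order logic [2], and for the logic of repeating values [10]. Typical ways to recover decidability are to require a deterministic register automaton, to bound the registers of the controller [8], or to deny one player the use of data [10]. To our knowledge, it was not known which data-aware DECLARE templates admit synthesis.

*We answer this question for data compared by equality.* We keep the game of [11], leave out time conditions, and always allow the *local* templates, such as those relating consecutive events, with arbitrary equality conditions. Both players choose data, and the number of objects is unbounded. There are three contributions.

First, we describe the memory of a template by a *level* and a *favoured player*. Level 0 means boundedly many values, level 1 means sets of values, and level 2 means links between values. For example, the guarantee "every paid order is shipped" remembers a set of orders, and a larger set favours the environment. The guarantee "only paid orders are shipped" also remembers a set, but a larger one favours the controller.

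Second, we prove that these two invariants determine decidability. A repertoire has decidable realizability exactly when it has no memory of level 2 and all its memories of level 1 favour the same player. The criterion is unchanged when certain order comparisons are added.

Third, we show that both maximal decidable repertoires are Ackermann-complete. In each, one non-local template already gives hardness. Finite repertoires of level 0 retain the exponential upper bound of [11].

We build on several known ideas. Our automata are close to history-register automata [13]. Well-quasi-orders have been applied to monotonic games in [1,17]. Simulating counters by data values while an opponent watches for cheating is a common technique, used for instance in [2,10]. Lemma 1 adapts the bounded search tree for hitting sets [6]. What is new is the analysis of arbitrary conditions and templates, which makes the positive and negative arguments meet.

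Section 2 gives the background, and Section 3 defines the problem and states the results. Section 4 contains the algorithms and Section 5 the lower bounds. Section 6 concludes.

## 2 Background

### 2.1 Realizability for DECLARE

We recall the game of [11]. A finite set Σ of activities is partitioned between Environment (she) and Controller (he). They alternate, each choosing one of their own activities, and Environment starts. A specification consists of two conjunctions of constraints, the *assumptions* φ_E and the *guarantees* φ_C. It is *realizable* if Controller has a strategy under which every play has a nonempty prefix satisfying φ_E → φ_C.

Thus Controller wins as soon as a prefix violates some assumption or satisfies all guarantees. We call Environment the *owner* of the assumptions and Controller the owner of the guarantees. The data-free constraints of [11] are called *plain*. We use only that each is recognized by a finite automaton with a bounded number of states.

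### 2.2 Counter machines and well-quasi-orders

We use the following facts. The class Ackermann is that of [18], with primitive recursive reductions.

**(F1)** It is undecidable whether a deterministic two-counter machine halts when started with zero counters [15].

**(F2)** A *reset machine* is a nondeterministic finite-state machine with counters over ℕ, initially zero. An instruction increments, decrements or resets a counter, and a decrement is blocked at zero. It is Ackermann-hard to decide whether a given control state is reachable, and also whether all runs are finite [19].

**(F3)** For a finite set Q, order Q × ℕ^d by equality on Q and componentwise on ℕ^d. A sequence s_0, s_1, … is *bad* if there are no i < j with s_i ≤ s_j. If the entries of each s_i are at most ir + 1, the length of a bad sequence is bounded by an Ackermannian function of |Q| + d + r [9,18].

**(F4)** The subword order over a finite alphabet has no infinite bad sequence [14].

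## 3 Reactive Synthesis of DECLARE with Identifiers

### 3.1 Templates and realizability

Fix a countably infinite set 𝔻 of values. A specification lists r attributes, and an *event* is an element of Σ × 𝔻^r. A move now consists of one of the player's activities and any r values. The game is otherwise unchanged.

A *condition* is a Boolean combination of equalities between variables. A *selector* consists of a test on events and a list of attributes. The test is a Boolean combination of activity names and equalities between attributes. From each event that passes it, the selector extracts the tuple of listed attributes.

**Definition 1 (Correlated templates, after [3]).** A *correlated template* is a pattern from Table 1 together with a condition ψ(x̄, ȳ). A constraint instantiates it with two selectors. The first selects *activations* and extracts x̄. The second selects *targets* and extracts ȳ. A target *matches* an activation if ψ(x̄, ȳ) holds.

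A positive pattern requires every activation to have a matching target in its window. A negative pattern requires that no activation has one.

| Positive pattern | Negative pattern | Window of an activation at position i |
|---|---|---|
| resp-existence | not-resp-existence | j ≠ i |
| response | not-response | j > i |
| precedence | not-precedence | j < i |
| alt-response | | j > i, with no activation strictly between |
| alt-precedence | | j < i, with no activation strictly between |
| chain-response | not-chain-response | j = i + 1 |
| chain-precedence | not-chain-precedence | j = i − 1 |

*Table 1. Correlated patterns. The four chain patterns and alt-response are called local.*

**Definition 2 (Keyed templates, after [4]).** A *keyed template* is a pair (L, k), where k ≥ 1 and L ⊆ A* is a regular language containing the empty word. A constraint instantiates it with pairwise disjoint selectors, one for each letter of A, each extracting a *key* in 𝔻^k. The *slice* of a key is the sequence of letters selected with that key. The constraint holds if every slice belongs to L.

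**Definition 3 (Realizability for a repertoire).** A *repertoire* is a pair Γ = (Γ_E, Γ_C) of possibly infinite sets of non-local templates, correlated or keyed. REAL(Γ) is the realizability problem in which the assumptions instantiate Γ_E and the guarantees instantiate Γ_C. Both sides may also use plain constraints, and local templates with arbitrary conditions.

### 3.2 The memory of a template

The *equality type* of a tuple records which of its entries are equal. Fix equality types for x̄ and ȳ, and delete repeated entries from each tuple. The truth of ψ then depends only on the matching

μ(x̄, ȳ) = {(i, j) : x_i = y_j}.

So ψ induces a Boolean function f on matchings, which we call a *component* of ψ. We write μ + e for μ ∪ {e}.

**Definition 4 (Level).** A component f has *level 0* if f(μ) = 0 and μ ⊆ ν imply f(ν) = 0. Otherwise it has *level 1* if, for all matchings μ ⊆ ν with f(μ) = 0,

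f(ν) = ⋁_{e ∈ ν∖μ} f(μ + e).  (1)

In the remaining case it has *level 2*. We write lev(ψ) for the largest level of a component of ψ.

Components of level 0 also satisfy (1), and exchanging x̄ with ȳ preserves the level. Some examples are:

- level 0: x ≠ y;
- level 1: x = y, x_1 = y_1 ∨ x_2 = y_2, and x_1 ≠ y_1 ∨ x_2 = y_2;
- level 2: x_1 = y_1 ∧ x_2 = y_2, and x_1 = y_1 ∧ x_2 ≠ y_2.

Pending obligations need a different measure. Let N(x̄) = {ȳ : ψ(x̄, ȳ)}. A value in x̄ is *essential* if replacing it throughout x̄ by a value outside x̄ changes N(x̄). Which positions hold essential values depends only on the equality type of x̄. Let ess(ψ) be the largest number of essential values in a tuple, capped at 2.

For a keyed template (L, k), put M = L if it is a guarantee. If it is an assumption, let M be the set of words all of whose prefixes are in L. We say that:

- M *grants* if there are words u, z with uz ∈ M and z ∉ M;
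- M *restricts* if there are a prefix u of a word of M and a word z ∈ M with uz ∉ M.

**Definition 5 (Memories).** A template, used as an assumption or as a guarantee, has one *memory* for each row of Table 2 that applies to it. For a player T, a repertoire is *T-tame* if it has no memory of level 2 and all its memories of level 1 favour T.

| Template | Level | Favours |
|---|---|---|
| precedence, alt-precedence, resp-existence | lev(ψ) | the owner |
| not-precedence, not-response, not-resp-existence | lev(ψ) | the owner's opponent |
| response or resp-existence, as a guarantee | ess(ψ) | Environment |
| (L, k), if M grants | min(k, 2) | the owner |
| (L, k), if M restricts | min(k, 2) | the owner's opponent |

*Table 2. Memories. All entries are computable from the template.*

### 3.3 The classification

**Theorem 1.** *Let Γ be a repertoire, with equality data and local templates as in Definition 3.*

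1. *If Γ is T-tame for some player T, then REAL(Γ) is in Ackermann, and a winning strategy can be computed when one exists.*
2. *Otherwise REAL(Γ) is undecidable.*
3. *If Γ is finite and all its memories have level 0, then REAL(Γ) is in EXPTIME.*

There are therefore exactly two maximal decidable repertoires: the largest Environment-tame one and the largest Controller-tame one.

**Theorem 2.** *For both maximal decidable repertoires, REAL(Γ) is Ackermann-complete. Hardness holds when the only non-local template is the guarantee response with condition x = y. It also holds when the only one is the guarantee alt-precedence with that condition.*

For the condition "same identifier", Theorem 1 reads as follows.

**Corollary 1.** *Let Γ consist of correlated templates with condition x = y. Then REAL(Γ) is decidable exactly when Γ is contained in one of these rows.*

| Assumptions | Guarantees |
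|---|---|
| response, precedence, alt-precedence, resp-existence | response, not-response, not-precedence, not-resp-existence |
| response, not-response, not-precedence, not-resp-existence | precedence, alt-precedence |

Response is harmless as an assumption because of the winning condition of [11]: its first activation already gives a violating prefix.

**Example 1.** Let the online shop of [11] handle many orders, with every constraint correlated by order number. Assume that the customer pays only orders that she has opened. Require that every paid order is shipped, that a shipped order is not cancelled afterwards, and that no order is both cancelled and refunded. All these memories have level 1 and favour Environment, so our algorithm applies with no bound on the number of orders.

The further guarantee "only paid orders are shipped" favours Controller. Admitting its template makes the repertoire undecidable. So does correlating shipments with payments by both order and item.

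## 4 Reactive Synthesis via Set Automata

We compile tame specifications into deterministic automata with registers and sets, and then solve the resulting games.

### 4.1 Compressing the past

Let ψ(x̄, ȳ) have level at most 1, with |x̄| = k and |ȳ| = l. Given the set P of tuples x̄ seen so far, we need to represent the set V(P) of tuples ȳ that match none of them. We treat each equality type of ȳ separately, so all tuples below are free of repetitions.

A *box* is a set of repetition-free tuples of the form

{ȳ : y_j = c_j for j ∈ J, and y_j ∉ F_j for j ∉ J},

where the c_j are distinct values and the F_j are finite sets. Positions outside J are *free*. A box with g free positions has *weight* (kl + 1)^g. The weight of a list of boxes is the sum of their weights.

**Lemma 1.** *Given a list of boxes and a tuple x̄, one can compute a list of no greater weight whose union is the old union minus the tuples matching x̄. Hence V(P) is a union of at most (kl + 1)^l boxes. If ψ has level 0, no value is ever added to a set F_j.*

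*Proof.* Let f be the component for the equality types at hand. Treat each box B separately, and put μ = {(i, j) : j ∈ J, x_i = c_j}. For ȳ ∈ B, the matching μ(x̄, ȳ) consists of μ and some pairs (i, j) with j free.

Suppose f(μ) = 0. By (1), ȳ matches x̄ exactly when one of these additional pairs e has f(μ + e) = 1. So add x_i to F_j whenever j is free, μ + (i, j) is a matching, and f(μ + (i, j)) = 1. This removes exactly the matching tuples and preserves the weight. At level 0 there is no such pair.

Suppose f(μ) = 1. A tuple of B that does not match x̄ must have y_j = x_i for some i and some free j. Replace B by those sets B ∩ {ȳ : y_j = x_i} that are nonempty. These are at most kl boxes, each with one free position fewer, so the weight decreases. Process them recursively with the same x̄.

Finally, V(∅) is a single box, of weight at most (kl + 1)^l. ∎

### 4.2 Set automata for tame specifications

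A state of a *set automaton* consists of a control state from a finite set, a bounded tuple of register values, and finite sets F_1, …, F_m ⊆ 𝔻.

When an event is read, the values in the registers and in the event are *active*. The *profile* consists of the control state, the activity, the equalities among active values, and their membership in the sets. The profile determines:

- the new control state;
- which active values are placed in the registers and in each set;
- for each new set, an old set or ∅ with which it agrees on all inactive values.

Whether a state is a *goal* depends only on its control state and on which sets are empty. To *erase* a value not held in a register is to delete it from all sets.

**Lemma 2.** *From a specification over a T-tame repertoire one can build, in elementary time, a set automaton with the following properties.*

1. *A play first reaches a goal at its first nonempty prefix satisfying φ_E → φ_C.*
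2. *Let s′ arise from s by erasing values, and let w be a finite sequence of events. If T is Controller and w leads from s′ to a goal, then it leads from s to a goal. If T is Environment, the converse implication holds.*

*If all memories have level 0, the automaton needs no sets.*

*Proof.* The control state records whose turn it is and whether the trace is empty. It also has a permanent failure flag for each constraint. For an assumption, the flag is raised at the first violating prefix. The rest of the state is built constraint by constraint.

*Plain and local constraints.* These need finite control and at most one stored event: the previous event, or the pending activation of alt-response.

*Comparisons with the past.* For precedence, alt-precedence, resp-existence and not-precedence, keep the set V of activation tuples matched by no earlier target. For not-response, keep the set V of target tuples matched by no earlier activation. For not-resp-existence, keep both.

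Each event is first checked against V and then used to update it. For alt-precedence, V is restored to the set of all tuples just after an activation is checked. As an assumption, resp-existence behaves like precedence, and response fails at its first activation.

Represent V as in Lemma 1. The shape of the list of boxes, which has bounded weight, goes into the control state. The c_j go into registers, and the F_j become sets of the automaton. The membership test and the update inspect only the profile. Every new F_j is empty or is a copy of an old one, apart from active values.

*Pending obligations.* For a response guarantee, keep the activations not yet matched. For resp-existence do the same, but add an activation only if it lies in V. Each tuple has at most one essential value.

Inessential values can be replaced one at a time by fresh ones without changing N(x̄). Hence N(x̄) is determined by the equality type of x̄ and its essential value, if it has one. One bit or one set per equality type therefore suffices. A target treats all values outside its own tuple alike, discharging all of them or none. So the update has the required form.

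*Keyed constraints.* If M neither grants nor restricts, every nonempty residual u⁻¹M equals M, and the flag suffices. Otherwise k = 1. For each nonempty residual R ≠ M, keep the set of keys whose slice has residual R. An empty residual raises the flag.

We admit as states only those in which the constants of each box are distinct and the sets of each keyed constraint are disjoint. Transitions and erasure preserve this.

A state other than the initial one is a goal if an assumption has failed or all guarantees hold. Beyond the control state, the latter requires only that certain sets be empty: the pending sets of guarantees, and their sets for residuals without the empty word. This proves (1).

For (2), consider the continuations on which one constraint holds, reading "holds" for an assumption as "never fails". Erasure has three possible effects.

- It enlarges V. This can only remove continuations of a positive pattern and add continuations of a negative one.
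- It removes pending obligations. This can only add continuations.
- It replaces the residual R of a key by M. If M does not restrict, then M ⊆ R, and continuations can only be removed. If M does not grant, then R ⊆ M, and they can only be added.

By Table 2, erasure can only remove continuations when the memory favours the owner, and only add them when it favours the opponent. Every memory that uses sets favours T. If T is Controller, erasure thus makes guarantees harder to satisfy and assumptions harder to violate. If T is Environment, it makes both easier. ∎

### 4.3 An algorithm for tame repertoires

Let W_t be the set of states from which Controller can force a goal within t moves. The *rank* of a state is the least t for which it lies in W_t. Up to renaming values, each state has finitely many successors. By König's lemma, Controller wins exactly from the states of finite rank.

The *finite part* of a state consists of its control state, the equalities between its registers, and their membership in the sets. For each nonempty τ ⊆ {1, …, m}, the *count* n_τ is the number of non-register values that lie in exactly the sets indexed by τ.

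These data determine the state up to renaming, and we order states through them as in (F3). If s′ ≤ s, then s′ is a renaming of an erasure of s. By Lemma 2, each W_t is upward closed if T is Controller, and downward closed if T is Environment.

**Lemma 3.** *If the initial state has finite rank K, then K is at most an Ackermannian function of the size of the specification.*

*Proof.* A state of rank t > 0 has a successor of rank t − 1. So there is a play s_0, …, s_K from the initial state in which s_i has rank K − i.

Suppose T is Environment. If i < j and s_i ≤ s_j, downward closure gives s_i ∈ W_{K−j}, contradicting its rank. The play is therefore a bad sequence. The counts of s_i are at most ir, so (F3) applies.

Suppose T is Controller. Write s ≈_h s′ if the two states have the same finite part and their counts agree after truncation at h. Let s ≈_{h+r} s′. An event uses at most r values, so every event at s has a counterpart at s′ with the same profile.

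The counts of inactive values then agree after truncation at h. Each new count is a sum of such counts and a constant, and the profile determines both the summands and the constant. Hence the successors are related by ≈_h. Since ≈_1 preserves goals, induction shows that ≈_{tr+1} preserves W_t.

For each t ≤ K, take a state of rank t and erase values until its counts are truncated at tr + 1. The resulting state p_t still has rank t. If i < j and p_i ≤ p_j, upward closure gives p_j ∈ W_i, a contradiction. So p_0, …, p_K is bad, and (F3) applies again.

In both cases, the dimension and the number of finite parts are elementary in the input. ∎

*Proof of Theorem 1, items 1 and 3.* Explore the game tree to the depth given by Lemma 3. At each move it suffices to consider the values already used and r fresh ones. This takes Ackermannian time. If Controller wins, it produces a finite strategy tree, which is executed by storing the values seen and comparing new values with them.

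For item 3 there are no sets. Since Γ is finite, each non-local constraint uses boundedly many registers and control states. The automaton thus has polynomially many registers and exponentially many states up to renaming. Its reachability game can be solved in exponential time. ∎

### 4.4 Adding order comparisons

**Theorem 3.** *Take 𝔻 = ℚ and allow < in selectors and local templates. Also allow, on both sides, every correlated pattern whose condition is one of x < y, x ≤ y, x > y and x ≥ y. The templates of Γ still use only equality. The extended problem is decidable exactly when Γ is T-tame for some T.*

*Proof.* Undecidability is inherited from Theorem 1(2), which is proved in Section 5.

For a single order comparison, only the largest or smallest stored value matters, and likewise for pending values. These templates need registers but no sets. Lemma 2 therefore holds with profiles that include the order of the active values.

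Up to order-preserving renaming, a state is now a control state and a word. The word lists the stored values in increasing order, each labelled by the registers and sets that contain it. Erasure deletes letters that carry no register. By (F4), the order that it induces has no infinite bad sequence.

If T is Environment, unfold the plays, and cut each branch when it ceases to be bad. The tree is finitely branching, hence finite. As in Lemma 3, its depth bounds the rank of the initial state whenever that rank is finite.

If T is Controller, observe that a move is a finite-state transduction on words. It marks or inserts at most r positions, relabels letters according to the profile, and deletes letters whose label has become empty. Regular languages are effectively closed under Boolean operations and preimages by such transductions, so each W_t is a computable regular set. The W_t form an increasing chain of upward closed sets, which stabilizes by (F4). Compute them until W_t = W_{t+1}. ∎

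## 5 Lower Bounds

### 5.1 Protocols and stores

We describe reductions by *protocols*. A protocol has finitely many variables over 𝔻, some non-local *storage constraints*, and a finite graph whose nodes belong to the players.

The owner of the current node chooses an edge and new values for the variables, subject to a condition on the old and new values. Some choice always exists, except at *stop* nodes, where the play ends. An edge may *emit* an activation, a target or a letter to one storage constraint, with a tuple of variables as its data.

Controller wins if an emission violates a storage assumption, or if the play stops with all storage guarantees true. Environment wins all other plays. A guarantee is *repairable* if further emissions can make it true.

**Lemma 4.** *From a protocol one can compute a specification, consisting of its storage constraints and chain constraints, with two properties. If Environment wins the protocol, the specification is unrealizable. If Controller wins it while keeping all storage guarantees repairable, the specification is realizable.*

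*Proof.* Insert value-preserving edges so that the players alternate, beginning with a unique Environment edge `start`. Arrange that each emission is made by the owner of its constraint. Replace each stop by a Controller edge `end`, followed by an idle cycle.

Take the edges as activities and the new values of the variables as attributes. The selectors of the storage constraints pick out their emissions.

Add an Environment activity `quit`, which is legal after every Controller event. After `quit`, Controller may play a copy of `end` or make any one emission to a storage guarantee, using new activities. After these, only `quit` is legal.

For each pair of activities, a not-chain-response constraint forbids their illegal successions. It is owned by the player of the second activity. A chain-precedence assumption says that every event other than `start` has a predecessor. A chain-response guarantee says that every event other than an `end` has a successor.

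Suppose Environment wins the protocol. She follows her strategy until Controller makes an illegal move, and plays `quit` forever afterwards. His illegal move has permanently falsified a guarantee, and none of his events can violate an assumption. So he never wins.

Suppose Controller wins the protocol as stated. He follows his strategy, and an illegal move by Environment makes him win at once. If she quits, he repairs the guarantees one by one and plays `end`. ∎

A *cleanup* is a loop in which Controller emits whatever he likes to the storage guarantees, and which he may leave for a stop node.

Let f be a Boolean function on matchings. A *store for f favouring T* is a storage constraint with two protocol fragments, insert(x̄) and test(ȳ), on repetition-free tuples. Provided no tuple is inserted twice, they must satisfy:

- Insertions violate no assumption and keep the guarantees repairable.
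- A test never returns to the main protocol. If all guarantees are repairable, T wins it when some inserted x̄ has f(μ(x̄, ȳ)) = 1, and the other player wins it otherwise.

**Lemma 5.** *A memory of level ℓ ≥ 1 favouring T yields a store favouring T for some f of level at least ℓ. When Controller wins one of its tests, he can do so keeping all guarantees repairable.*

*Proof.* A test on an assumption makes the emissions described below and then idles forever. A test on a guarantee makes them and then enters a cleanup, which is restricted as described for the tested constraint. Repeated entries are restored according to the chosen equality types.

*Row 1 of Table 2.* Choose a component of level ℓ, with the roles of x̄ and ȳ exchanged. Insertion emits a target. The test emits an activation, and the constraint receives nothing further. It holds exactly when there is a match, so a match makes the owner win.

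*Row 2.* Proceed in the same way, except that for not-response we insert activations and test with a target. The constraint fails exactly when there is a match, so a match makes the owner's opponent win.

*Row 3.* Choose an equality type with at least ℓ essential values. For tuples of this type, N(x̄) ≠ ∅. Insertion emits an activation, so the guarantee stays repairable. To test a tuple x̄′ of the same type, restrict the cleanup to targets outside N(x̄′). Controller loses exactly when some inserted x̄ has N(x̄) ⊆ N(x̄′). Let f describe this relation.

Some permutation π of 𝔻 of finite order maps x̄ to x̄′. Iterating π shows that N(x̄) ⊆ N(x̄′) implies N(x̄) = N(x̄′). In that case every essential value of x̄ occurs in x̄′. Otherwise, swapping it with a fresh value would change N(x̄) but fix N(x̄′).

Thus f is 1 on the identity matching, and 0 on every submatching of it that omits an essential position. One essential position excludes level 0, and two violate (1).

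*Rows 4 and 5.* Take the words u and z that witness granting or restricting. Insertion emits u with the given key. The test emits z with the tested key, and the cleanup may touch only other keys. The tested slice is uz if the key was inserted and z otherwise, so the favoured player wins exactly in the first case. Here f is equality of k-tuples, which has level min(k, 2).

For the last assertion, a test on an assumption leaves the guarantees untouched. A test on a guarantee that Controller wins ends with all of them true. ∎

We next reduce stores to two simple forms. Each uses finitely many *constants*, chosen at the start of the protocol and kept in variables. All values chosen later are required to differ from the constants.

**Lemma 6.** *Consider a store for f favouring T.*

1. *If f has level at least 1, it yields a* set store*: single values are inserted, and T wins the test of d exactly when d was inserted.*
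2. *If f has level 2, it yields a* link store*, for some m ≥ 1 and some player R. Its entries are links (a; b_1, …, b_m). Suppose all values in all inserted links are distinct, and (a; b̄) is one of these links. Let b̄′ be repetition-free, with each b′_j either equal to the entry b_j of some link or absent from all links. Then R wins the test of (a; b̄′) exactly when b̄′ = b̄.*

*Proof.* We shall choose matchings μ ⊂ ν. The positions in the pairs of ν∖μ carry the inserted or tested values. All other positions carry constants, which are distinct except for the equalities in μ.

For (1), f does not have level 0. So there are μ and e with f(μ) = 0 and f(μ + e) = 1. Take ν = μ + e.

For (2), equation (1) fails for some μ ⊆ ν with f(μ) = 0. There are two cases.

*Case A: f(ν) = 1, and f(μ + e) = 0 for all e ∈ ν∖μ.* Choose such a pair with |ν∖μ| least, and pick e_0 ∈ ν∖μ. By minimality, applied to (μ + e_0, ν), some e_1 ∈ ν∖(μ + e_0) has f(μ + e_0 + e_1) = 1.

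Replace ν by μ + e_0 + e_1. Put a on e_0 and b_1 on e_1, so that m = 1. Under the hypotheses, a link matches the tested pair only if it agrees with it in both entries. Take R = T.

*Case B: f(ν) = 0, and f(μ + e_0) = 1 for some e_0 ∈ ν∖μ.* Choose ν minimal among the matchings that contain μ + e_0 and have value 0. Put a on e_0, and put b_1, …, b_m on the other pairs of ν∖μ.

If b̄′ = b̄, the tested tuple forms the matching ν with its own link and μ with every other link. So nothing matches. If b̄′ ≠ b̄, its matching with the link of a contains μ + e_0 and is a proper subset of ν. By minimality, it has value 1. Take R to be the opponent of T. ∎

A player *claims* something by letting the opponent choose between continuing and starting the corresponding test. With a set store, T can claim membership and the other player can claim non-membership. With a link store, R can claim that a link is present.

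A player is *careful* if they make only true claims and test every false claim of the opponent. A careful player wins every test that is started.

### 5.2 Undecidability

**Lemma 7.** *If Γ has memories of positive level favouring each of the two players, then REAL(Γ) is undecidable.*

*Proof.* Keep a set in two set stores, one favouring each player, and make every insertion in both. Controller can then claim both membership and non-membership.

Given a two-counter machine, represent each counter as |I∖D| for two such sets D ⊆ I. The protocol follows the control of the machine.

- For an increment, Controller chooses d and claims d ∉ I. Then d is inserted into I.
- At a conditional decrement, Controller chooses the branch. For the nonzero branch, he chooses d and claims d ∈ I and d ∉ D. Then d is inserted into D.
- For the zero branch, Environment chooses d. Controller must claim either d ∉ I or d ∈ D.
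- The halting state leads to a cleanup.

While all claims are true, no value is inserted twice into a store. If the machine halts, Controller follows its run, using fresh values for increments. His claims are true, so he wins, and all guarantees remain repairable.

If the machine does not halt, Environment tests every false claim. When Controller wrongly takes a zero branch, she chooses d ∈ I∖D, which forces a false claim. A wrong nonzero branch forces one as well. So either she wins a test or the faithful simulation lasts forever. Now apply Lemma 4 and (F1). ∎

**Lemma 8.** *If Γ has a memory of level 2, then REAL(Γ) is undecidable.*

*Proof.* Let the memory favour T, and let O be the other player. By Lemmas 5 and 6, we have set stores favouring T, and link stores with parameters m and R.

We build a list a_0, a_1, … of distinct values. It uses two link stores L_0 and L_1, and set stores S_{p,j} for p ∈ {0, 1} and 1 ≤ j ≤ m. Initially a_0 is chosen and inserted into S_{0,1}. A variable holds the last element of the list.

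*Extending the list.* Let the last element a have an index of parity p. Player O chooses distinct values b_1, …, b_m and claims that none lies in any set store. The link (a; b̄) is inserted into L_p, and each b_j is inserted into S_{1−p,j}. The new last element is b_1.

If the claims are true, the set stores stay disjoint, and all values within each link store are distinct.

*Advancing a pointer.* Let a variable hold an element a of parity p, other than the last. Player R chooses distinct values b′_1, …, b′_m, different from a.

- If R = T, that player claims b′_j ∈ S_{1−p,j} for each j.
- If R = O, that player claims that each b′_j lies in no set store other than S_{1−p,j}.

In either case, true claims establish the hypothesis of Lemma 6(2) for L_p. Then R claims the link (a; b̄′) in L_p, and the pointer becomes b′_1. If this claim is also true, the pointer has moved to the next element.

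*Simulating the machine.* Represent each counter by two pointers, both initially a_0. Its value is half the distance between them. Before each instruction, extend the list twice.

An increment advances the front pointer twice. A conditional decrement compares the pointers and, if they differ, advances the rear one twice. No pointer is advanced from the last element, and the parity is always known to the finite control. The halting state leads to a cleanup.

Each player can always move with true claims, and while all claims are true the simulation is faithful. If the machine halts, a careful Controller wins, keeping all guarantees repairable. Otherwise a careful Environment wins. Apply Lemma 4 and (F1). ∎

A repertoire that is tame for neither player satisfies the hypothesis of Lemma 7 or of Lemma 8. This proves Theorem 1(2).

### 5.3 Complexity of the maximal decidable repertoires

*Proof of Theorem 2.* The upper bounds are Theorem 1(1). For the lower bounds we use (F2) and Lemma 4. The two templates below behave as sets even under repeated insertion.

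*Response.* Represent each counter of a reset machine by the set S of pending values of a response guarantee with condition x = y. Environment can claim d ∈ S: the test is a cleanup in which d may not be discharged from S. She chooses the instructions.

- For an increment, she chooses d, and an activation with d is emitted.
- For a decrement, she chooses d and claims d ∈ S. Then a target with d is emitted.
- For a reset, Controller emits targets to this constraint for as long as he likes.

A control state without instructions leads to a cleanup. The guarantees are always repairable.

If the machine has an infinite run, Environment follows it, using fresh values for increments. Then |S| is always at least the counter value, so she can make true claims forever and wins.

If all runs are finite, Controller empties S at every reset and tests every false claim. Then |S| is at most the counter value, so the completed instructions form a run. The play must therefore reach a false claim or a cleanup, and he wins. Hence the specification is realizable exactly when all runs are finite.

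*Alt-precedence.* Represent each counter by the set S of target values emitted since the last activation of an alt-precedence guarantee. Emitting a target inserts a value. Emitting a target and then an activation with the same value empties S without a violation. Controller can claim d ∈ S: the test emits an activation with d and stops. Use one further set S′ of this kind.

Controller chooses the instructions. An increment inserts a value of his choice, and a reset empties S. A decrement has three stages.

1. He chooses d and claims d ∈ S.
2. As often as he likes, he chooses d′ ≠ d, claims d′ ∈ S, and inserts d′ into S′. Then S is emptied.
3. He copies values from S′ to S in the same manner. Then S′ is emptied.

The designated control state leads to a stop. Any other state without instructions leads to an idle cycle.

If the designated state is reachable, Controller follows a run to it with fresh values and complete copies. He wins without ever violating a storage guarantee. Conversely, if Environment tests every false claim, then after each completed instruction |S| is at most the counter value. The completed instructions form a run, so Controller can win only if the state is reachable. ∎

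## 6 Conclusions

We have determined which repertoires of DECLARE templates with identifiers admit synthesis, for the game of [11] and with chain constraints available. Decidability reaches beyond finitely many registers: it survives unbounded sets of objects, provided these all favour one player. It is lost as soon as a template links two values or two memories favour different players.

Several questions remain open. We have not classified order conditions on several attributes, or time conditions. The exact complexity is known here only for repertoires containing one of the templates of Theorem 2, and other tame repertoires may be much easier. Finally, our lower bounds use chain constraints that compare data, so forbidding these may give further decidable cases.
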